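# Necessary and Sufficient Conditions for Quantitative Statistical Robustness of Law Invariant Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk estimate computed from noisy data is useful only if its law is close to what it would be without the noise. Wang, Xu and Ma [1] bound the Kantorovich distance between these two laws by a multiple of the Fortet-Mourier distance of order $p$ between the data laws, assuming a weighted Lipschitz condition at every sample. We replace this assumption by a necessary and sufficient one and identify the best constant. For convex risk measures, the earlier assumption turns out to reduce to the case $p=1$. We then treat all law invariant convex risk measures $\rho$ and give two-sided estimates at each sample size. An error bound uniform in the sample size holds on every set of laws with uniformly integrable $p$-th moments if and only if $\rho$ is finite on $\mathscr L^p$ and $\rho(x\mathbf 1_A)\le C(1+x^p\mathbb P(A))$. The second requirement is absent from the qualitative theory. Finally, we find the optimal error bound for every coherent risk measure up to absolute constants, and we characterize robustness for optimized certainty equivalents and shortfall risk measures.

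**Keywords.** Quantitative robustness, law invariant convex risk measures, Fortet-Mourier metric, outlier condition, shortfall risk.

## 1 Introduction

The distribution of a financial loss is rarely known, so a law invariant risk measure is usually evaluated at the empirical distribution of a sample. Write $T_N$ for this plug-in estimator and $\mu_N^P$ for its law when the $N$ observations are independent with law $P$. Noisy data follow some other law $Q$, and one needs to know how far $\mu_N^Q$ is from $\mu_N^P$.

Cont et al. [2] study this question through Hampel's qualitative robustness. Krätschmer et al. [3, Theorem 2.16] prove that the estimators of a law invariant convex risk measure $\rho$ are qualitatively robust on every set of laws with uniformly integrable $p$-th moments exactly when $\rho$ is finite on $\mathscr L^p$. They compare the laws in the Prokhorov metric and give no error bound.

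Building on Guo and Xu [4], Wang, Xu and Ma [1, Theorem 4.2] obtain such a bound. With $c_p(x,y):=\max\{1,|x|,|y|\}^{p-1}$, they show that

$$|T_N(x)-T_N(y)|\le \frac LN\sum_{i=1}^N c_p(x_i,y_i)|x_i-y_i|,\qquad \forall x,y\in\mathbb R^N,\tag{1.1}$$

implies

$$d_K(\mu_N^P,\mu_N^Q)\le L\,d_{FM,p}(P,Q),\tag{1.2}$$

where $d_K$ and $d_{FM,p}$ are the Kantorovich and Fortet-Mourier metrics. Similar bounds have since been derived in distributionally robust optimization [5]. The closest later result known to us is that of Chen, Xu and Zähle [6, Theorem 3.1]. They work in normed spaces with $p=2$ and add a multiple of $N^{-2}\sum_i(|x_i|+|y_i|)\sum_j|x_j-y_j|$ to the right side of (1.1). These conditions are only sufficient, and they constrain every sample, however unlikely.

A related line of work concerns the risk functional itself. Pichler [7] and Prashanth and Bhat [8] give Wasserstein continuity bounds, and Kania [9] finds the exact modulus of a coherent risk functional on laws with a common bounded support.

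In this paper we determine when an error bound for the laws of the estimators exists and how large it is. There are four contributions.

First, we find the best constant in (1.2) for every symmetric statistic, every $N$ and every open convex set of laws (Theorem 4.1). This contains the theorem of [1]. It also shows that a convex risk measure satisfying (1.1) for some $p$ satisfies it for $p=1$ with the same $L$. Consequently (1.1) cannot give a bound uniform in $N$ unless $\rho$ is finite on $\mathscr L^1$.

Second, for an arbitrary law invariant convex risk measure we estimate the Wasserstein-Lipschitz constant of $P\mapsto\mu_N^P$ on moment balls (Theorem 4.2). The upper and lower estimates agree up to constants and a change of radius. They also cover output metrics stronger than $d_K$.

Third, we characterize the convex risk measures that admit an error bound uniform in $N$ (Theorem 4.3). This is the quantitative counterpart of the theorem of [3]. Exactly one further condition is needed, and it involves only losses that take two values.

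Fourth, we compute the optimal bound for coherent risk measures up to absolute constants. This includes spectral risk measures with unbounded spectrum, which [1] leaves aside. We also find all loss functions for which optimized certainty equivalents and shortfall risk measures satisfy (1.2) on moment balls, uniformly in $N$. For shortfall risk with a power loss of order $s$, the condition is $p\ge s+1$. This corrects [1, Example 5.5].

Section 2 describes the problem and Section 3 the metrics and admissible laws. Section 4 contains the general theory, and Section 5 the applications. A concentration lemma and a counterexample are placed in the appendices.

## 2 Problem statement

Let $(\Omega,\mathcal F,\mathbb P)$ be a standard atomless probability space. Throughout, $\rho:\mathscr L^1\to\mathbb R\cup\{+\infty\}$ is a law invariant convex risk measure of losses. Thus $\rho$ is non-decreasing and convex, $\rho(X+c)=\rho(X)+c$, and $\rho(X)=\varrho(P)$ depends only on the law $P$ of $X$.

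We normalize $\rho(0)=0$ and take $\rho$ lower semicontinuous. Nothing is lost by this: the estimators involve only bounded losses, and a law invariant convex risk measure on $\mathscr L^\infty$ has a unique law invariant lower semicontinuous convex extension to $\mathscr L^1$ [10].

The plug-in estimator is $T_N(x):=\varrho(N^{-1}\sum_i\delta_{x_i})$ for $x\in\mathbb R^N$, and $\mu_N^P:=P^{\otimes N}\circ T_N^{-1}$. Partitioning $\Omega$ into $N$ events of equal probability shows that $T_N$ is symmetric, convex and non-decreasing, that it commutes with the addition of constants, and that $T_N(0)=0$.

Let $e_i$ be the unit vectors and $\|x\|_{p,N}:=(N^{-1}\sum_i|x_i|^p)^{1/p}$. Absolute values and inequalities of vectors are taken coordinatewise. For $h\ge0$,

$$\frac1N\sum_i x_i\le T_N(x)\le\max_i x_i,\qquad |T_N(x)|\le T_N(|x|),\qquad 0\le T_N(x+he_1)-T_N(x)\le h.\tag{2.1}$$

The first inequality follows by averaging over permutations, and the bound on $|T_N|$ uses $T_N(x)+T_N(-x)\ge0$. A vector $x\ge0$ is a convex combination of the vectors $(\sum_jx_j)e_i$, so

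$$T_N(x)\le T_N\Big(\Big(\sum_jx_j\Big)e_1\Big),\qquad x\ge0.\tag{2.2}$$

**Definition 2.1 (Quantitative robustness [1]).** The estimators are *quantitatively robust* on a set of laws $\mathscr M$ w.r.t. metrics $(d,d')$ if there is a continuous non-decreasing $h:\mathbb R_+\to\mathbb R_+$ with $h(0)=0$ such that $d(\mu_N^P,\mu_N^Q)\le h(d'(P,Q))$ for all $P,Q\in\mathscr M$ and all $N$.

## 3 Metrics and admissible laws

Fix $p\in[1,\infty)$ with conjugate exponent $q$, and let $\mathscr P_p$ be the set of laws on $\mathbb R$ with finite $p$-th moment. We write $P(t)$ and $P^{-1}(u)$ for distribution and quantile functions. Let $\mathcal F_p$ consist of the functions satisfying $|\psi(x)-\psi(y)|\le c_p(x,y)|x-y|$. The Fortet-Mourier metric on $\mathscr P_p$ is

$$d_{FM,p}(P,Q):=\sup_{\psi\in\mathcal F_p}\Big|\int\psi\,d(P-Q)\Big|=\int_{\mathbb R}\max\{1,|t|\}^{p-1}|P(t)-Q(t)|\,dt,\tag{3.1}$$

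see [1, Section 3.1]. The Kantorovich metric is $d_K:=d_{FM,1}$. Bounded test functions suffice for $d_K$, and we use them to define $d_K\in[0,\infty]$ for arbitrary laws.

The Wasserstein metric $W_r$ is the infimum of $\|X-Y\|_r$ over all couplings. Thus $W_r\ge W_1=d_K$ for $r\ge1$.

**Lemma 3.1.** Let $P,Q\in\mathscr P_p$, let $U$ be uniform on $(0,1)$, and put $X=P^{-1}(U)$, $Y=Q^{-1}(U)$. Then

$$\|X-Y\|_1\le d_{FM,p}(P,Q),\qquad W_p(P,Q)\le\|X-Y\|_p\le3\,d_{FM,p}(P,Q)^{1/p}.$$

**Proof.** By (3.1) and Fubini's theorem, $d_{FM,p}(P,Q)=\mathbb E|\int_X^Y\max\{1,|t|\}^{p-1}dt|$. Over an interval of length $h$, the integral is at least $h$. It is also at least $2(h/2)^p/p\ge(h/3)^p$. ∎

We restrict the perturbation of the data by means of the convex sets

$$\mathscr M(M,R):=\Big\{P:\int(|t|-M)_+^p\,P(dt)\le R^p\Big\},\qquad \mathscr M(R):=\mathscr M(0,R),$$

where $M\ge0$ and $R>0$. A set $\mathscr M\subset\mathscr P_p$ is *bounded* if it lies in some $\mathscr M(R)$. Following [3], it is *uniformly integrating* if $\sup_{P\in\mathscr M}\int_{|t|>M}|t|^pP(dt)\to0$ as $M\to\infty$. In that case, for every $R>0$ it lies in some $\mathscr M(M,R)$.

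## 4 Statistical robustness

### 4.1 The best constant in the linear bound

For the next definition and theorem, $T_N$ may be any symmetric Borel function on $\mathbb R^N$.

**Definition 4.1 (Sensitivity).** For $G\in\mathscr P_p$ and $x\in\mathbb R$, let $\nu_{G,x}$ be the law of $T_N(x,\xi_2,\dots,\xi_N)$, where the $\xi_i$ are independent with law $G$. Put

$$\Lambda_N(G):=N\sup_{x\ne y}\frac{d_K(\nu_{G,x},\nu_{G,y})}{c_p(x,y)|x-y|}.$$

This is a finite-sample analogue of Hampel's local-shift sensitivity [11]. Unlike (1.1), it averages over the other observations. The proof below combines the one-coordinate conditioning of [1, Lemma 4.1] with von Mises differentiation along mixtures.

**Theorem 4.1.** Let $\mathscr M\subset\mathscr P_p$ be convex. Then (1.2) holds for all $P,Q\in\mathscr M$ whenever $L\ge\sup_{G\in\mathscr M}\Lambda_N(G)$. If $\mathscr M$ is also open in $(\mathscr P_p,d_{FM,p})$, this condition on $L$ is necessary.

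**Proof.** Let $\psi$ be bounded and 1-Lipschitz. Put $F(G):=\int\psi\,d\mu_N^G$ and $h_G(x):=\int\psi\,d\nu_{G,x}$. Along $G_\theta=(1-\theta)P+\theta Q$, the function $F$ is a polynomial in $\theta$. By symmetry of $T_N$,

$$\frac{d}{d\theta}F(G_\theta)=N\int h_{G_\theta}\,d(Q-P).\tag{4.1}$$

If $\Lambda_N(G_\theta)\le L$, then $N|h_{G_\theta}(x)-h_{G_\theta}(y)|\le Lc_p(x,y)|x-y|$. Hence (4.1) is at most $L\,d_{FM,p}(P,Q)$ in absolute value. Integrating in $\theta$ and taking the supremum over $\psi$ gives (1.2).

Conversely, suppose (1.2) holds on the open set $\mathscr M$, and fix $G\in\mathscr M$ and $x\ne y$. For small $\epsilon>0$, the laws $G^x=(1-\epsilon)G+\epsilon\delta_x$ and $G^y=(1-\epsilon)G+\epsilon\delta_y$ lie in $\mathscr M$. They satisfy $d_{FM,p}(G^x,G^y)\le\epsilon c_p(x,y)|x-y|$. By (4.1),

$$F(G^x)-F(G^y)=\epsilon N\big(h_G(x)-h_G(y)\big)+O(\epsilon^2).$$

Apply (1.2), divide by $\epsilon$, let $\epsilon\to0$, and take the supremum over $\psi$. This gives $\Lambda_N(G)\le L$. ∎

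Condition (1.1) implies $\Lambda_N\le L$, so [1, Theorem 4.2] is a special case. The proof applies unchanged in separable normed spaces. The condition of [6] gives $\Lambda_N(G)\le C(1+\int|t|\,G(dt))$, and hence a bound of the form found there.

**Example 4.1 (Value at risk).** Let $T_N$ be the $k$-th smallest observation. Condition (1.1) forces $L\ge N$. For $x<y$, however,

$$d_K(\nu_{G,x},\nu_{G,y})=\int_x^y\binom{N-1}{k-1}G(t)^{k-1}(1-G(t))^{N-k}dt.$$

Taking $x=0$, $y=1$ and $G$ supported on $\{0,1\}$ shows that the best constant on $\mathscr P_p$ is $N\binom{N-1}{k-1}\max_{u\in[0,1]}u^{k-1}(1-u)^{N-k}$. When $k/N\to\alpha\in(0,1)$, this is asymptotic to $\sqrt{N/(2\pi\alpha(1-\alpha))}$.

We now return to convex risk measures.

**Corollary 4.1.** Let $g_N:=\lim_{h\to\infty}T_N(he_1)/h$. For every $p\ge1$, the best constant in (1.2) on the whole of $\mathscr P_p$ is $Ng_N$. If (1.1) holds for some $p$, it holds for $p=1$ with the same $L$.

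**Proof.** Since $|T_N(x+he_1)-T_N(he_1)|\le\max_i|x_i|$, the convex function $h\mapsto T_N(x+he_1)$ has limiting slope $g_N$ for every $x$. Thus (1.1) holds with $p=1$ and constant $Ng_N$. On the other hand, taking $x=0$ and $y=1$ in Definition 4.1 and translating by $k$ gives

$$\Lambda_N(\delta_{-k})\ge N\big[T_N((k+1)e_1)-T_N(ke_1)\big]\to Ng_N\qquad(k\to\infty).$$

Both assertions now follow from Theorem 4.1. ∎

So raising $p$ helps only if we also restrict the laws or allow a nonlinear bound.

### 4.2 Two-sided estimates for convex risk measures

Let $1\le r\le p$, and let $C_p$ denote constants depending only on $p$. Define

$$\gamma_N(R):=\max\{T_N(x):x\ge0,\ \|x\|_{p,N}\le R\},\qquad \kappa_N(R):=\sup_{y\ge1}\,y^{-p/r}\,T_N\big(yRN^{1/p}e_1\big).$$

The first quantity concerns samples that obey the moment constraint. The second concerns a single observation that violates it, discounted by the probability of such an observation. By (2.1) and $r\le p$, we have $0<\kappa_N(R)<\infty$. The definition and monotonicity give

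$$T_N(ze_1)^r\le\kappa_N(R)^r\max\Big\{1,\frac{z^p}{NR^p}\Big\}\quad(z\ge0),\qquad \kappa_N(3R)\le3^p\kappa_N(R).\tag{4.2}$$

**Lemma 4.1.** Let $m_N(R)$ be the supremum of $\|T_N(\xi)\|_r$ over random vectors $\xi\ge0$ with i.i.d. coordinates and $\|\xi_1\|_p\le R$. Then

$$\max\{\gamma_N(R/2),\ \kappa_N(R)/2\}\le m_N(R)\le\gamma_N(4R)+C_p\,\kappa_N(R).$$

Estimates with a bulk term and an outlier term go back to Rosenthal [12]. For symmetric norms, see Montgomery-Smith [13] and Junge [14]. Here $T_N$ is not homogeneous and no growth condition is placed on $\gamma_N$. We therefore use a different gauge for each level set of $T_N$.

**Proof.** *Lower bounds.* Let $x\ge0$ and $\xi_i=x_{I_i}$, where the $I_i$ are independent and uniform on $\{1,\dots,N\}$. Let $\varepsilon_j$ be the indicator that index $j$ is drawn, so that $\mathbb E\varepsilon_j=1-(1-1/N)^N\ge1/2$. Some permutation of $\xi$ dominates $(\varepsilon_jx_j)_j$. Jensen's inequality yields

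$$\mathbb E\,T_N(\xi)\ge T_N(x/2).\tag{4.3}$$

Hence $m_N(R)\ge\gamma_N(R/2)$.

Next put $b:=RN^{1/p}$ and fix $y\ge1$. Let $\xi_i=yb$ with probability $y^{-p}/N$, and $\xi_i=0$ otherwise. Then $\|\xi_1\|_p=R$, and some coordinate is nonzero with probability at least $1-\exp(-y^{-p})\ge y^{-p}/2$. Hence $m_N(R)\ge\kappa_N(R)/2$.

*Upper bound.* Let $\xi$ be any vector as in the statement, and write $\kappa=\kappa_N(R)$. Put $\xi_i'=\xi_i\mathbf 1_{\xi_i\le b}$ and $\xi''=\xi-\xi'$. By convexity,

$$0\le T_N(\xi)\le\tfrac12T_N(2\xi')+\tfrac12T_N(2\xi'').\tag{4.4}$$

We treat the large observations first. Let $S=\sum_i\xi_i''$, and let $K_i$ be the number of $j\ne i$ with $\xi_j>b$. By Hölder's inequality,

$$S^p\le\sum_i(1+K_i)^{p-1}(\xi_i'')^p.$$

Markov's inequality gives $\mathbb P(\xi_j>b)\le1/N$, so $\mathbb Ee^{K_i}\le e^{e-1}$. Since $K_i$ is independent of $\xi_i$, we obtain $\mathbb ES^p\le C_pNR^p$. By (2.2) and (4.2),

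$$\mathbb E\,T_N(2\xi'')^r\le\mathbb E\,T_N(2Se_1)^r\le C_p\kappa^r.\tag{4.5}$$

For the small observations, fix $\lambda\ge\max\{\gamma_N(4R),\kappa\}$ and let

$$f(x):=\inf\{a>0:T_N(x/a)\le\lambda\}.$$

This is the gauge of a closed convex neighbourhood of $0$. Hence $f$ is sublinear, and $f(x)\le1$ if and only if $T_N(x)\le\lambda$. It is non-decreasing because $T_N$ is.

Since $\lambda\ge\gamma_N(4R)$, we have $f(x)\le\|x\|_{p,N}/(4R)$ for $x\ge0$, and therefore $\mathbb Ef(2\xi')\le1/2$. Since $\lambda\ge\kappa$, (4.2) gives $T_N(b(\lambda/\kappa)^{r/p}e_i)\le\lambda$, and therefore $f(2\xi_i'e_i)\le2(\kappa/\lambda)^{r/p}$. Lemma A.1 now yields

$$\mathbb P\big(T_N(2\xi')>\lambda\big)\le\exp\Big(-\frac3{32}(\lambda/\kappa)^{r/p}\Big).$$

Integrating in the variable $v=\lambda^r$,

$$\mathbb E\,T_N(2\xi')^r\le\gamma_N(4R)^r+\kappa^r+\int_0^\infty e^{-\frac3{32}(v/\kappa^r)^{1/p}}dv\le\gamma_N(4R)^r+C_p\kappa^r.$$

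Together with (4.4) and (4.5), this proves the upper bound. ∎

Convexity turns this moment estimate into an error bound.

**Theorem 4.2.** Let $\rho$ be any law invariant convex risk measure and $1\le r\le p$. For all $N$ and all $P,Q\in\mathscr M(M,R)$,

$$W_r(\mu_N^P,\mu_N^Q)\le L\,W_p(P,Q)\le3L\,d_{FM,p}(P,Q)^{1/p}\tag{4.6}$$

holds with

$$L=\frac2R\big[M+\gamma_N(12R)+C_p\,\kappa_N(R)\big].$$

Conversely, if the first inequality in (4.6) holds on $\mathscr M(R)$ with some constant $L$, then

$$L\ge\frac1R\max\{\gamma_N(R/2),\ \kappa_N(R)/2\}.$$

**Proof.** We apply to each sample the classical argument that a bounded convex function is Lipschitz. Let $\delta=W_p(P,Q)>0$, and let $(\xi_i,\tilde\xi_i)$ be independent copies of an optimal coupling. Define

$$\zeta:=\tilde\xi+\frac R\delta(\tilde\xi-\xi),\qquad \Delta_i:=(|\xi_i|-M)_++(|\tilde\xi_i|-M)_++\frac R\delta|\tilde\xi_i-\xi_i|.$$

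Then $\tilde\xi=(R\xi+\delta\zeta)/(R+\delta)$, and both $|\xi_i|$ and $|\zeta_i|$ are at most $M+\Delta_i$. Convexity and (2.1) give

$$T_N(\tilde\xi)-T_N(\xi)\le\frac\delta{R+\delta}\big(T_N(\zeta)-T_N(\xi)\big)\le\frac{2\delta}R\big(M+T_N(\Delta)\big).$$

The final bound also holds with $\xi$ and $\tilde\xi$ interchanged. The $\Delta_i$ are i.i.d. with $\|\Delta_1\|_p\le3R$, so

$$\|T_N(\tilde\xi)-T_N(\xi)\|_r\le\frac{2\delta}R\big(M+m_N(3R)\big).$$

Lemma 4.1, (4.2) and Lemma 3.1 give (4.6).

For the converse, take $Q=\delta_0$. Then $\mu_N^Q=\delta_0$, so $m_N(R)\le LR$, and Lemma 4.1 applies. ∎

### 4.3 Robustness uniformly in the sample size

**Definition 4.2 (Outlier condition).** We say that $\rho$ satisfies $(O_{p,r})$ if there is a constant $C$ such that

$$\rho(x\mathbf 1_A)^r\le C\big(1+x^p\,\mathbb P(A)\big),\qquad\forall x\ge0,\ A\in\mathcal F.$$

The following is our main result. The case $r=1$ is the Kantorovich metric.

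**Theorem 4.3.** Let $\rho$ be a law invariant convex risk measure and $1\le r\le p$.

(i) The following are equivalent.

- (a) $\sup_NW_r(\mu_N^P,\mu_N^Q)<\infty$ for every pair $P,Q\in\mathscr P_p$.
- (b) $\rho$ is finite on $\mathscr L^p$ and satisfies $(O_{p,r})$.
- (c) On every uniformly integrating set, (4.6) holds with some $L$ independent of $N$.
- (d) The estimators are quantitatively robust w.r.t. $(W_r,d_{FM,p})$ on every uniformly integrating set.

If they fail, then (a) fails for $Q=\delta_0$ and some $P$ supported on $[0,\infty)$.

(ii) The following are also equivalent.

- (b′) $\rho$ is bounded on bounded subsets of $\mathscr L^p$ and satisfies $(O_{p,r})$.
- (c′) On every bounded set, (4.6) holds with some $L$ independent of $N$.
- (d′) The estimators are quantitatively robust w.r.t. $(W_r,d_{FM,p})$ on every bounded set.

**Proof.** *Step 1.* Put $\gamma(R):=\sup\{\rho(X):\|X\|_p\le R\}$. We claim that

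$$\gamma(R)=\sup_N\gamma_N(R).\tag{4.7}$$

Clearly $\gamma_N\le\gamma$. If $X\ge0$ and $\|X\|_p<R$, the empirical laws of an i.i.d. sample of $X$ converge almost surely in $W_p$. Their quantile functions then converge in $L^p$, and lower semicontinuity gives $\rho(X)\le\sup_N\gamma_N(R)$. For general $X$ with $\|X\|_p\le R$, apply this to $\theta|X|$ and let $\theta\uparrow1$.

Since $\rho(X)\ge-\rho(-X)$, boundedness of $\rho$ on bounded sets is equivalent to $\gamma(R)<\infty$ for all $R$.

Finiteness of $\rho$ on $\mathscr L^p$ is equivalent to $\gamma(R)<\infty$ for some $R>0$. Indeed, if $\gamma(R)<\infty$ and $X\in\mathscr L^p$, then $\rho(X)\le M+\rho((X-M)_+)\le M+\gamma(R)$ for large $M$. If $\gamma\equiv\infty$, choose $X_k\ge0$ with $\|X_k\|_p\le2^{-k}$ and $\rho(X_k)\ge k$. Then $\rho(\sum_kX_k)=\infty$.

*Step 2.* For each fixed $R$, condition $(O_{p,r})$ is equivalent to $\sup_N\kappa_N(R)<\infty$. Applying the condition with $\mathbb P(A)=1/N$ gives $\kappa_N(R)^r\le C(1+R^p)$. Conversely, let $u=\mathbb P(A)>0$ and $N=\lfloor1/u\rfloor$, so that $u\le1/N\le2u$. By (4.2),

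$$\rho(x\mathbf 1_A)^r\le T_N(xe_1)^r\le\kappa_N(R)^r\big(1+2ux^p/R^p\big).$$

*Step 3: part (i).* Assume (b) and choose $R$ with $\gamma(12R)<\infty$. A uniformly integrating set lies in some $\mathscr M(M,R)$, so Theorem 4.2 gives (c). Clearly (c) implies (d). Two-point sets are uniformly integrating, so (d) implies (a).

Suppose (b) fails. By Steps 1 and 2 and Lemma 4.1, $\sup_Nm_N(R)=\infty$ for every $R$. Choose $P_k\in\mathscr M(2^{-k})$ supported on $[0,\infty)$ with $\sup_NW_r(\mu_N^{P_k},\delta_0)\ge k$. The law $P$ of $\sum_kP_k^{-1}(U)$ belongs to $\mathscr P_p$ and stochastically dominates each $P_k$. Since $T_N$ is non-decreasing, $\sup_NW_r(\mu_N^P,\delta_0)=\infty$.

*Step 4: part (ii).* Theorem 4.2 shows that (b′) implies (c′), which implies (d′). Since $d_{FM,p}(P,\delta_0)\le R+R^p$ on $\mathscr M(R)$, condition (d′) gives $\sup_Nm_N(R)<\infty$ for all $R$. Lemma 4.1 and Steps 1 and 2 then give (b′). ∎

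Example B.1 shows that parts (i) and (ii) describe different classes of risk measures.

The index of quantitative robustness in [1, Definition 4.6] is based on Lipschitz continuity of $\varrho$ on the whole of $(\mathscr P_p,d_{FM,p})$. That property implies (1.1) for all $N$. By Corollary 4.1 and (4.7) with $p=1$, it forces $\rho\le L\|\cdot\|_1$, so the convex function $\rho$ is Lipschitz on $\mathscr L^1$. For convex risk measures, that index therefore equals $1$ whenever it is defined. Theorem 4.3 suggests using instead

$$\mathrm{iqr}^*(\rho):=\big(\inf\{p\ge1:\ \rho\text{ is finite on }\mathscr L^p\text{ and satisfies }(O_{p,1})\}\big)^{-1}.$$

Dropping $(O_{p,1})$ gives the qualitative index of [3]. Example 5.3 shows that the two can differ.

## 5 Application to risk measures

### 5.1 Coherent risk measures

Let $\rho$ be positively homogeneous. By Kusuoka's theorem [15], there is a set $\Sigma$ of spectra, that is, non-increasing probability densities on $(0,1)$, such that

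$$\varrho(P)=\sup_{\sigma\in\Sigma}\int_0^1\sigma(u)P^{-1}(1-u)\,du$$

for compactly supported $P$. Let $\sigma_N$ be obtained by averaging $\sigma$ over each cell $[(i-1)/N,i/N)$, and set $\sigma_N=0$ on $[1,\infty)$. For $t>0$, define

$$\omega_N(t):=\sup\{d_K(\mu_N^P,\mu_N^Q):P,Q\in\mathscr P_p,\ d_{FM,p}(P,Q)\le t\},$$

$$H_N(t):=t^{1/p}\sup_{\sigma\in\Sigma}\|\sigma_N\mathbf 1_{(0,t)}\|_q.$$

**Theorem 5.1.** For all $p\ge1$, $N\ge1$ and $t>0$,

$$\tfrac14H_N(t)\le\omega_N(t)\le4H_N(t).$$

In particular, the estimators are quantitatively robust on the whole of $\mathscr P_p$ w.r.t. $(d_K,d_{FM,p})$ if and only if $\sup_{\sigma\in\Sigma}\|\sigma\|_q<\infty$.

**Proof.** For a vector $z\ge0$, split the integral representing $T_N(z)$ at $u=t$, as in the usual computation of $K$-functionals. We may replace $\sigma$ by $\sigma_N$ before splitting. Hölder's inequality and $\sigma_N(t)\le t^{-1/q}\|\sigma_N\mathbf 1_{(0,t)}\|_q$ give

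$$T_N(z)\le H_N(t)\big(t^{-1/p}\|z\|_{p,N}+t^{-1}\|z\|_{1,N}\big).$$

Let $(\xi_i,\tilde\xi_i)$ be independent copies of the coupling in Lemma 3.1. Coherence gives $|T_N(\xi)-T_N(\tilde\xi)|\le T_N(|\xi-\tilde\xi|)$. Taking expectations proves the upper bound.

For the lower bound, fix $\sigma\in\Sigma$. Choose a function $z\ge0$ on $(0,1)$, vanishing outside $(0,t)$, with $\|z\|_p=t^{1/p}$ and $\int\sigma_Nz=t^{1/p}\|\sigma_N\mathbf 1_{(0,t)}\|_q$. Then $\|z\|_1\le t$. The vector $x$ of its cell averages satisfies $\|x\|_{1,N}\le t$ and $\|x\|_{p,N}^p\le t$. The rearrangement inequality gives $T_N(x)\ge\int\sigma_Nz$.

The empirical law $P$ of $x/2$ has $d_{FM,p}(P,\delta_0)\le t/2+t/2^p\le t$. By (4.3), $d_K(\mu_N^P,\delta_0)\ge T_N(x)/4$. Taking the supremum over $\sigma$ proves the lower bound.

The last assertion follows from $\sup_N\|\sigma_N\|_q=\|\sigma\|_q$, taking $t=1$ for necessity. ∎

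**Example 5.1 (An unbounded spectrum).** Let $\Sigma$ consist of $\sigma(u)=\theta u^{\theta-1}$, where $0<\theta<1$. Then $\sigma_N(u)\asymp\max\{u,1/N\}^{\theta-1}$. For $t\le1$, with constants depending only on $\theta$ and $p$,

$$\omega_N(t)\asymp\begin{cases}N^{1-\theta}\,t,& t\le1/N,\\ t^\theta,& t>1/N,\ \theta>1/p,\\ t^{1/p}(1+\log (Nt))^{1-1/p},& t>1/N,\ \theta=1/p,\\ t^{1/p}N^{1/p-\theta},& t>1/N,\ \theta<1/p.\end{cases}$$

**Example 5.2 (The exponent $1/p$ is optimal).** Let $\Sigma$ consist of all spectra with $\|\sigma\|_q\le2$, so that (b′) holds. The spectrum $N^{1/q}\mathbf 1_{(0,1/N)}+1-N^{-1/p}$ shows that $T_N(e_1)\ge N^{-1/p}$. For the Bernoulli law $P$ with mean $1/N$, we have $d_{FM,p}(P,\delta_0)=1/N$, while (4.3) gives $d_K(\mu_N^P,\delta_0)\ge N^{-1/p}/2$. Thus the exponent in Theorem 4.3 cannot be raised in general, even for laws on $[0,1]$.

### 5.2 Optimized certainty equivalents and shortfall risk measures

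Let $l:\mathbb R\to\mathbb R$ be convex and non-decreasing with $l(0)=0$. We consider two families, defined for bounded $X$ and extended as in Section 2.

- The *optimized certainty equivalent* (OCE) [16] is $\rho(X)=\min_\eta\{\eta+\mathbb E\,l(X-\eta)\}$. Here $l(t)\ge t$ for all $t$, with strict inequality for some $t<0$. Without strictness, $\rho$ is the mean.
- The *shortfall risk measure* [17] is $\rho(X)=\inf\{m:\mathbb E\,l(X-m)\le0\}$. Here $l(t)<0$ for $t<0$.

A shortfall risk measure with loss function $l_0$ and threshold $l_0(t_0)$ in the interior of its range reduces to this form with $l=l_0(\cdot+t_0)-l_0(t_0)$. This only adds a constant to $\rho$.

For both families, either the linear bound holds or there is no bound at all.

**Theorem 5.2.** Consider the following condition as $t\to\infty$:

$$l(t)=O(t^p)\quad\text{for the OCE},\qquad \frac{l(t)}{|l(-t)|}=O(t^{p-1})\quad\text{for shortfall risk}.\tag{5.1}$$

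If (5.1) holds, then (1.2) holds on every bounded subset of $\mathscr P_p$ with $L$ independent of $N$. If it fails, then $\sup_Nd_K(\mu_N^P,\mu_N^{\delta_0})=\infty$ for some $P\in\mathscr P_p$ supported on $[0,\infty)$.

**Proof.** Write $l'$ for the right derivative and $D(t):=-l(-t)$. The function $D$ is concave and $D(0)=0$.

*Necessity.* By Theorem 4.3(i), it suffices to derive (5.1) from $(O_{p,1})$. Let $X=2t\mathbf 1_A$ and $u=\mathbb P(A)$.

For shortfall risk, choose $u=D(t)/(D(t)+l(t))$. Then $\rho(X)=t$.

For the OCE, choose $u=t/l(t)$. The minimum may be restricted to $\eta\ge0$, because $l'\ge1$ on $[0,\infty)$. For $0\le\eta\le t$, the objective is at least $\eta+ul(t)-(1-u)\eta\ge t$. For $\eta\ge t$, it is at least $\eta+l(-\eta)$. This convex function vanishes at $0$ and is positive at some positive point, so it is at least $c\eta$ for large $\eta$, with $0<c\le1$.

In both cases $\rho(X)\ge ct$ for large $t$. Condition $(O_{p,1})$ then gives $1/u=O(t^{p-1})$, which is (5.1).

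*Sufficiency.* By Theorem 4.1, it suffices to bound $\Lambda_N(G)$ uniformly in $N$ and $G\in\mathscr M(R)$. Constants below depend only on $l$, $p$ and $R$.

Put $B=4R$ and $z=(\xi_2,\dots,\xi_N)$. Let $\mathcal E$ be the event that at least $N/4$ coordinates of $z$ are at least $-B$. For $N\ge2$, the number of such coordinates has mean at least $3N/8$ and variance at most $N/4$. Hence $\mathbb P(\mathcal E^c)\le16/N$, which also holds for $N=1$. By (2.1), the event $\mathcal E^c$ contributes at most $16$ to $\Lambda_N(G)$.

Let $S=N^{-1}\sum_{i\ge2}|\xi_i|^p$, so that $\mathbb ES\le R^p$. It remains to show that on $\mathcal E$,

$$N\big[T_N(x,z)-T_N(y,z)\big]\le C(1+S)(1+|x|)^{p-1}(x-y),\qquad y<x.\tag{5.2}$$

In both cases $l(t)=O(t^p)$, since $D(t)\le D(1)t$ for $t\ge1$. As $l'(t)\le l(2t)/t$ for $t>0$, we have

$$l'(t)\le C(1+t_+)^{p-1}.\tag{5.3}$$

*The OCE.* Let $\eta$ be a minimizer for the sample $(y,z)$. The left side of (5.2) is at most $l'(x-\eta)(x-y)$. By optimality of $\eta$, the sample average of the left derivative $l'_-(\cdot-\eta)$ is at most $1$. On $\mathcal E$ this gives $l'_-(-B-\eta)\le4$. Hence either $l'\le4$ everywhere or $-\eta\le C$. In either case (5.2) follows, using (5.3).

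*Shortfall risk.* Write $(x_1,\dots,x_N)=(x,z)$ and

$$m=T_N(x,z),\qquad w_i=x_i-m,\qquad a=\frac1N\sum_il'(w_i).$$

Then $\sum_il(w_i)=0$. Some $w_i$ is non-negative and $l'(0)>0$, so $a>0$. Comparing with the corresponding equation for $(y,z)$, the subgradient inequality gives

$$0\ge Na\big(m-T_N(y,z)\big)-l'(w_1)(x-y).$$

So it suffices to prove $l'(w_1)/a\le C(1+S)(1+|x|)^{p-1}$ on $\mathcal E$.

If $m\le-B$, then $a\ge l'(0)/4$. Also $w_1\le2|x|+S^{1/p}$ by (2.1), and (5.3) gives the claim.

Now let $m>-B$. Put $v=m+B+1>1$, $t_i=|x_i|+B+1$ and $\tau=D(v)/a$. Then $w_i\le w_i+v\le t_i$, and on $\mathcal E$ we have $a\ge l'(-v)/4$. For $t\ge1$, convexity gives

$$D(t)\le D(v)+t\,l'(-v)\le a(\tau+4t).$$

By (5.1) and $D(2t)\le2D(t)$, there is a constant $C_1>0$ with $l'(t)\le l(2t)/t\le C_1t^{p-2}D(t)$ for $t\ge1$. Therefore

$$l'(w_i)/a\le C_1t_i^{p-2}(\tau+4t_i).\tag{5.4}$$

To bound $\tau$, average the inequalities $l(w_i)-l(-v)\le l'(w_i)(w_i+v)$. This yields $\tau\le\sum_i\pi_it_i$, where the weights $\pi_i=l'(w_i)/(Na)$ sum to one. Put $\bar S=N^{-1}\sum_{i\ge2}t_i^p$ and $K=2C_1\bar S$. Applying (5.4) to those $i\ge2$ with $t_i>K$ gives

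$$\tau\le t_1+K+C_1\bar S\Big(\frac\tau K+4\Big)=t_1+6C_1\bar S+\frac\tau2.$$

Thus $\tau\le2t_1+12C_1\bar S$, and (5.4) gives $l'(w_1)/a\le C_1t_1^{p-1}(6+12C_1\bar S)$. Since $\bar S\le C(1+S)$, this proves (5.2). ∎

**Example 5.3 (Power loss).** Consider shortfall risk with $l_0(t)=t_+^s/s$, where $s\ge1$, and threshold $l_0(t_0)>0$. Here $D$ is bounded, so (5.1) holds exactly when $p\ge s+1$. The definition of the normalized risk measure gives

$$(x-t_0N^{1/s})_+\le T_N(xe_1)\le(x-t_0N^{1/s})_++t_0.\tag{5.5}$$

Thus $\gamma\equiv\infty$ for $p<s$, while $\gamma(t_0)\le t_0$ for $p=s$. The qualitative index is therefore $1/s$, whereas

$$\mathrm{iqr}^*(\rho)=\frac1{s+1}.$$

For $s<p<s+1$, the bound $\mathbb E(X-m)_+^s\le m^{s-p}\mathbb E|X|^p$ for $m>0$ shows that $\gamma$ is finite. With $r=1$, (5.5) gives $\kappa_N(R)\asymp N^{(s+1-p)/s}$. By Theorem 4.2, this is the exact order of the best $W_p$-Lipschitz constant on $\mathscr M(R)$.

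In [1, Example 5.5], (1.2) is stated with $p=s$ and a constant independent of $N$, both for $s=1$ and, with non-negative data, for $s>1$. Theorem 5.2 shows that these statements fail. The argument there treats a bound on the Lagrange multiplier as independent of the sample, but that multiplier is $1/a$ in the notation above, and it is unbounded over samples and sample sizes.

**Example 5.4 (Quadratic utility).** The OCE with $l(t)=((1+t)_+^2-1)/2$ satisfies (1.2) on bounded sets, uniformly in $N$, exactly when $p\ge2$. Since $l$ is bounded below and superlinear, $T_N(he_1)=h+O(1)$ as $h\to\infty$ for fixed $N$. By Corollary 4.1, the best constant on the whole of $\mathscr P_p$ is $N$. The restriction to bounded sets in Theorem 5.2 therefore cannot be removed.

## Appendix A

We use the following inequality of Boucheron, Lugosi and Massart [18]. Let $Z\ge0$ be a function of independent random variables $\eta_1,\dots,\eta_N$, and let $Z_i$ be a function of the variables other than $\eta_i$. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then

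$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2\mathbb EZ+2t/3}\Big),\qquad t>0.\tag{A.1}$$

**Lemma A.1.** Let $f:\mathbb R_+^N\to\mathbb R_+$ be sublinear and non-decreasing, and let $\eta\ge0$ have independent coordinates. Suppose that $f(\eta_ie_i)\le\beta$ for all $i$, where $\beta>0$, and that $\mathbb Ef(\eta)\le1/2$. Then $\mathbb P(f(\eta)>1)\le\exp(-3/(16\beta))$.

**Proof.** Put $Z=f(\eta)/\beta$ and $Z_i=f(\eta-\eta_ie_i)/\beta$. Monotonicity and subadditivity give $0\le Z-Z_i\le1$. Since $\sum_i(\eta-\eta_ie_i)=(N-1)\eta$, sublinearity gives $(N-1)Z\le\sum_iZ_i$, that is, $\sum_i(Z-Z_i)\le Z$. Apply (A.1) with $t=1/(2\beta)\ge\mathbb EZ$. ∎

## Appendix B

**Example B.1.** We show that condition (b) of Theorem 4.3 does not imply (b′). Let $p>1$ and $\sigma(u)=u^{1/p-1}/p$, with cell averages $\sigma_k$ as in Section 5.1. Then $\|\sigma_k\|_q\ge\|\sigma_1\|_q=1$. By Fatou's lemma, $\|\sigma_k\|_q\to\infty$, because $\sigma\notin L^q$. Define

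$$\varrho(P):=\sup_{k\ge1}\Big\{\int_0^1\sigma_k(u)P^{-1}(1-u)\,du-\|\sigma_k\|_q+1\Big\}.$$

This gives a lower semicontinuous law invariant convex risk measure with $\rho(0)=0$. Since $\int_0^u\sigma_k\le u^{1/p}$, we have $\rho(x\mathbf 1_A)\le x\,\mathbb P(A)^{1/p}$, so $(O_{p,r})$ holds for all $r\le p$. By Hölder's inequality and its equality case,

$$\gamma(R)=1+\sup_k\,(R-1)\|\sigma_k\|_q,$$

which is finite exactly for $R\le1$. Thus (b) holds and (b′) fails. In particular, the estimators are quantitatively robust on every uniformly integrating set, although $\sup_N\gamma_N(R)=\infty$ for every $R>1$.
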